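# Optimality Tests with Sharp Thresholds for Leaps-and-Bounds on Well-Conditioned or Incoherent Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a best subset search, the optimality rule of Ni and Huo (2006) fixes a covariate whose coefficient in the current $k$-subset exceeds a threshold. In units of the largest residual correlation, this threshold can grow like $\sqrt k$. It also requires the largest correlation $\mu$ between covariates to be small. We derive a threshold from a linear program, which is valid whenever any $2k$ or fewer covariates are linearly independent. For every full-rank design with at least $2k$ covariates, it is the smallest possible, up to a factor determined by the extreme eigenvalues. Under the coherence condition of Ni and Huo, we find the best constant exactly; it is at most 3 when $(2k-1)\mu\le 1/2$. Under the same condition, we give the strongest test that draws their conclusion from their inputs. Unless P = NP, polynomial time tests that compare a lower bound with the current fit, as safe screening rules do, cannot guarantee a threshold $k^{1/2-\omega}$ for any fixed $\omega>0$.

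**AMS Subject Classification.** Primary 62J05, secondary 62F07, 90C57.

**Key Words and Phrases.** subset selection, leaps and bounds, optimality tests, safe screening, coherence.

## 1 Introduction

This paper concerns best subset selection in the linear model

$$y=\Phi x+\varepsilon,$$

where $y\in\mathbb R^n$ is the response, the columns of $\Phi=[\phi_1,\dots,\phi_m]$ are the covariates, and $\varepsilon$ is the noise. All variables are centered, which removes the intercept, and $\|\phi_j\|_2=1$. Writing $\mathrm{RSS}(\Omega)$ for the residual sum of squares of the least squares fit on a subset $\Omega$, the problem is

$$\text{(FW)}\qquad \min_{\Omega}\ \mathrm{RSS}(\Omega),\qquad\text{subject to: } |\Omega|=k.$$

The leaps-and-bounds (LB) algorithm of Furnival and Wilson (1974) solves (FW) by branch and bound. It stores an *incumbent* $S$, the best $k$-subset seen so far. Let $\beta$ be the coefficient vector of the incumbent, and let $c=\Phi^T(y-\Phi\beta)$. Ni and Huo (2006, Theorem 4.1) proved that a covariate $i\in S$ belongs to every $k$-subset that fits at least as well as $S$, provided that

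$$|\beta_i|>\frac{\|c\|_\infty+\|c\|_{(k_1)}}{1-(k_1-1)\mu}\tag{1.1}$$

and the denominator is positive. Here $k_1\le 2k$ bounds the size of the union of $S$ and a competing subset, $\mu$ is the largest absolute correlation between two covariates, and $\|c\|_{(t)}$ is the $\ell_2$ norm of the $t$ entries of $c$ that are largest in absolute value.

Gribonval et al. (2006) obtained a bound of the same form, with a sparse eigenvalue in the denominator. Later tests come mainly from convex relaxations. They include the safe screening rules of Atamtürk and Gómez (2020) and the semidefinite fixing rules of Hou et al. (2026). The certificate of Carlsson et al. (2020) has no factor $\sqrt k$, but it needs *all* the coefficients of the incumbent to be large. Xu et al. (2026) add coordinatewise optimality conditions to mixed-integer formulations of the penalized problem.

Our motivation is the term $\|c\|_{(k_1)}$, which is of order $\sqrt k\,\|c\|_\infty$ when many residual correlations are comparable. Rule (1.1) and the relaxation rules protect every subset that beats the incumbent. A search only has to protect the optimal subsets, and these must also beat their own neighbors. We use this to find how large $|\beta_i|/\|c\|_\infty$ has to be. There are four results.

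- *General designs* (Theorem 4.1). Let $\lambda>0$ bound the sparse eigenvalues of order $k_1$ from below. If $|\beta_i|>5\psi_i\|c\|_\infty/\lambda$, where $\psi_i$ is the value of a linear program, then $i$ is in every optimal subset. For *each* full-rank design with at least $2k$ covariates, and each $i$, this multiple of $\|c\|_\infty$ is best possible up to a factor that depends only on the extreme eigenvalues.
- *Incoherent designs* (Theorem 4.2). When $(k_1-1)\mu<1$, we find the smallest valid multiple of $\|c\|_\infty$ as a function of $k$, $k_1$ and $\mu$. In particular, for optimal subsets, the term $\|c\|_{(k_1)}$ in (1.1) can be replaced by $(k_1-1)\mu\|c\|_\infty$.
- *The original conclusion* (Theorem 4.3). When $(k_1-1)\mu<1$, we give a necessary and sufficient condition for the conclusion of Ni and Huo to follow from $\beta$, $c$ and $\mu$.
- *Separation from safe screening* (Theorem 3.2). Unless P = NP, no polynomial time test that compares a lower bound with the incumbent can guarantee the threshold $k^{1/2-\omega}\|c\|_\infty$. This holds even if the incumbent is optimal, on designs for which our threshold is at most $3\|c\|_\infty$.

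The remaining sections run as follows. Section 2 collects notation and two basic facts. Section 3 establishes the limits of the existing kind of test. Section 4 states and proves the new tests. Section 5 places them in LB, and Section 6 gives examples. A discussion and the conclusion occupy Sections 7 and 8.

## 2 Review of Basics

### 2.1 Notation Regarding Submodels

At a node of the LB tree, all descendants are subsets of a set $\Omega_2$, where $|\Omega_2|\ge k$. Put $V=S\cup\Omega_2$. We keep only the columns of $\Phi$ in $V$, so that $\beta$ and $c$ are indexed by $V$. The vector $\beta$ vanishes outside $S$, and $c$ vanishes on $S$. We assume $V\ne S$ and use the following notation.

- $G=\Phi^T\Phi$, and $\mu=\max_{j\ne l}|G_{jl}|$.
- $r=\min(k,|V\setminus S|)$, and $k_1=k+r=\min(2k,|V|)$.
- $\lambda$ is any positive number such that $\delta^TG\delta\ge\lambda\|\delta\|_2^2$ for all $\delta$ with at most $k_1$ nonzero entries. Whenever they are positive, both the least eigenvalue of $G$ and $1-(k_1-1)\mu$ qualify.
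- $\Lambda$ is the largest eigenvalue among the $k\times k$ principal submatrices of $G$. Note that $\lambda\le1\le\Lambda$.
- $e_i$ is the $i$th unit vector, and $\mathbf 1$ is a vector of ones.

A $k$-subset $\Omega\subset V$ is a *rival* if $\mathrm{RSS}(\Omega)\le\mathrm{RSS}(S)$. It is *optimal* if it minimizes RSS among the $k$-subsets of $V$. Every solution of (FW) inside $\Omega_2$ is optimal, and every optimal subset is a rival.

For a $k$-subset $\Omega\subset V$, we write $A=S\setminus\Omega$ and $B=\Omega\setminus S$, so that $|A|=|B|\le r$. Moving the coefficients from $\beta$ to $\beta+\delta$ changes the sum of squared residuals by

$$f(\delta)=\delta^TG\delta-2c^T\delta.\tag{2.2}$$

Thus $\mathrm{RSS}(\Omega)-\mathrm{RSS}(S)$ is the minimum of $f(\delta)$ over those $\delta$ for which $\beta+\delta$ is supported on $\Omega$.

### 2.2 Two Basic Results

The first fact is used to build examples.

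**Lemma 2.1** *Let $G$ be positive definite with unit diagonal. Then $G=\Phi^T\Phi$ for some standardized covariates. For any such $\Phi$, any $\beta$ supported on $S$, and any $c$ vanishing on $S$, there is a response for which the fit on $S$ has coefficients $\beta$ and residual correlations $c$.*

**Proof.** For $n>|V|$, embed the columns of $G^{1/2}$ isometrically in the space of centered vectors. The response $y=\Phi(\beta+G^{-1}c)$ satisfies $\Phi^T(y-\Phi\beta)=c$. On $S$, these are the normal equations. $\square$

The second is a form of the known exchange condition for sparse minimizers; see Beck and Eldar (2013).

**Lemma 2.2** *Let $x$ be the least squares fit on an optimal subset $\Omega$, and let $d=\Phi^T(y-\Phi x)$. Then $\|d\|_\infty\le2|x_j|$ for every $j\in\Omega$.*

**Proof.** The vector $d$ vanishes on $\Omega$. For $l\notin\Omega$, replace $x$ by $x-x_je_j+(d_l+G_{lj}x_j)e_l$. The sum of squared residuals changes by $x_j^2-(d_l+G_{lj}x_j)^2$, which must be nonnegative. Since $|G_{lj}|\le1$, we get $|d_l|\le2|x_j|$. $\square$

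## 3 Bounding Tests and Their Limits

A test either *fixes* a covariate $i\in S$ or abstains. We call it a *bounding test* if it fixes $i$ only when no $k$-subset of $\Omega_2$ without $i$ has a smaller RSS than the incumbent. Rule (1.1) is a bounding test. So is every rule that compares $\mathrm{RSS}(S)$ with a lower bound on the fits without $i$. This covers the rules of Atamtürk and Gómez (2020) and Hou et al. (2026), when applied to (FW). In this section we take $\Omega_2=V$.

### 3.1 A Limit for Each Design

**Proposition 3.1** *Let $G$ be nonsingular, $|V|\ge2k$, $i\in S$, and $0\le T<\sqrt{k/\Lambda}$. There is a response with $\|c\|_\infty=1$ and $\beta_i=T$ for which no bounding test fixes $i$.*

**Proof.** Choose a $k$-subset $B$ disjoint from $S$. In Lemma 2.1, take $\beta=Te_i$. Take $c_j=\pm1$ with $c_jG_{ji}\ge0$ for $j\in B$, and $c_j=0$ elsewhere. The entries of $\Phi^Ty=G\beta+c$ on $B$ are at least 1 in absolute value. Therefore

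$$\mathrm{RSS}(B)\le\|y\|_2^2-k/\Lambda<\|y\|_2^2-T^2=\mathrm{RSS}(S).\qquad\square$$

### 3.2 A Limit When the Incumbent Is Optimal

The incumbent in Proposition 3.1 is not optimal. For efficient tests, nearly the same barrier remains when it is. The input of a test is now $S$, $i$, and the matrix $(y,\Phi)^T(y,\Phi)$, with rational entries.

**Theorem 3.2** *Fix $0<\omega<1/2$. Unless P = NP, no polynomial time bounding test fixes $i$ on all inputs with the following properties:*

- *the eigenvalues of $G$ lie in $[3/4,5/4]$, and $(2k-1)\mu\le1/2$;*
- *$S$ is the unique optimal subset;*
- *$|\beta_i|\ge k^{1/2-\omega}\|c\|_\infty$.*

**Proof.** It is NP-complete to decide whether a graph $H$ on $N$ vertices has a clique of a given size $\kappa$, $2\le\kappa\le N$ (Karp, 1972). Put

$$L=(4N^3)^{\lceil1/\omega\rceil},\qquad M=16N^4L^2,\qquad k=\kappa M,$$

$$\nu=\frac1{4NM},\qquad\zeta=\frac1{8N^4},\qquad\Gamma=\frac1{1-(k-1)\nu}\le\frac43.$$

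Replace each vertex of $H$ by a group of $M$ mutually adjacent vertices. Join two groups completely if their vertices are adjacent in $H$. Let $E$ be the adjacency matrix of the new graph.

The set $V$ consists of these $NM$ vertices and a set $S$ of $k$ further indices. Let $G$ be block diagonal, equal to $I$ on $S$ and to $I-\nu E$ outside $S$. The row sums of $\nu E$ are at most $1/4$, and $k\le NM$, so the first property holds.

By bisection, find a rational $\alpha>0$ with $\Gamma-\zeta<\alpha^2\le\Gamma-\zeta/2$. In Lemma 2.1, take $\beta_i=L$, $\beta_j=\alpha$ on $S\setminus\{i\}$, and $c_j=1$ outside $S$. The input has size polynomial in $N$. Since $L^2\le k\le16N^5L^2$, we have $k^{1/2-\omega}\le4N^3L^{1-2\omega}\le L$. So the third property holds.

Let $E_B$ be the submatrix of $E$ on $B$. By (2.2),

$$\mathrm{RSS}(\Omega)-\mathrm{RSS}(S)=\sum_{j\in A}\beta_j^2-\sum_{l\ge0}\nu^l\,\mathbf 1^TE_B^l\mathbf 1.\tag{3.3}$$

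Suppose that $H$ has a $\kappa$-clique. Its groups form a $k$-clique $B$, and

$$\mathrm{RSS}(B)-\mathrm{RSS}(S)=L^2+(k-1)\alpha^2-k\Gamma<L^2-k\zeta/2\le0.$$

A bounding test must therefore abstain.

Suppose that $H$ has no $\kappa$-clique, and let $1\le t=|B|\le k$. We claim that the average degree within $B$ is at most $k-1-M/(2N^3)$. This is clear if $t\le k-M/2$. Otherwise, at least $\kappa$ groups each contain at least $M/(2N)$ members of $B$, for if not, then $t\le(\kappa-1)M+M/2$. Two of these groups are not joined. Hence $B$ misses at least $M^2/(4N^2)$ edges, and the claim follows from $t\le NM$.

Apply the claim to the term $l=1$ in (3.3), and apply $\mathbf 1^TE_B^l\mathbf 1\le t(k-1)^l$ to the other terms. The series is at most

$$t\Big(\Gamma-\frac{\nu M}{2N^3}\Big)=t(\Gamma-\zeta)<t\alpha^2\le\sum_{j\in A}\beta_j^2.$$

So $S$ is the unique optimal subset, and the test must fix $i$. The test thus decides the clique problem. $\square$

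The conclusion is unchanged if the test may first search for a better incumbent in polynomial time, because finding one would also reveal that $H$ has a $\kappa$-clique.

## 4 Sharper Optimality Tests

### 4.1 New Tests

For $i\in V$, define

$$\psi_i=\max\{\delta_i:\ \|G\delta\|_\infty\le1,\ \|\delta\|_1\le k\}.\tag{4.4}$$

This linear program does not involve the response. Similar programs are used to analyze $\ell_1$ methods by Juditsky and Nemirovski (2011) and Gautier and Tsybakov (2013).

The vector $e_i$ is feasible in (4.4), and $\delta_i=v^TG\delta+(e_i-Gv)^T\delta$ for every vector $v$. Hence

$$1\le\psi_i\le\|v\|_1+k\|e_i-Gv\|_\infty.\tag{4.5}$$

In particular, $\psi_i\le1+k\mu$. If $G$ is nonsingular, then also $\psi_i\le\|G^{-1}e_i\|_1$.

**Theorem 4.1 (Optimality Rule for General Designs)** *Let $\lambda>0$ and $\Lambda$ be as in Section 2.1.*

*(a) If $i\in S$ and*

$$|\beta_i|>\frac1\lambda\min\big\{5\psi_i\|c\|_\infty,\ \|c\|_{(r)}\big\},\tag{4.6}$$

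*then $i$ belongs to every optimal subset. If $|\beta_i|>\|c\|_{(r)}/\lambda$, then $i$ belongs to every rival.*

*(b) Let $G$ be nonsingular and $|V|\ge2k$. For every $i\in V$ and every $T<\lambda\psi_i/(3\Lambda)$, there are a response and a $k$-subset $S\ni i$ such that $c\ne0$, $|\beta_i|>T\|c\|_\infty$, and the unique optimal subset omits $i$.*

With $\lambda=1-(k_1-1)\mu>0$ and $c\neq0$, threshold (4.6) is strictly below (1.1). The term $\|c\|_{(r)}$ is a routine tightening of the earlier arguments. The new content is the term with $\psi_i$, together with its converse. Under the assumptions of (b), the best multiple of $\|c\|_\infty$ for the given design and covariate lies between

$$\frac{\lambda}{3\Lambda}\,\psi_i\qquad\text{and}\qquad\frac5\lambda\,\psi_i.$$

If only $\mu$ is known, the best multiple can be found exactly. When $(k-1)\mu<1$, put

$$\gamma=\frac{\mu}{1-(k-1)\mu},\qquad s=(r-1)\gamma.$$

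The condition $(k_1-1)\mu<1$ is then equivalent to $r\gamma<1$. Under this condition, define

$$P_1=\frac{2(1+s)}{(1-\gamma)(1-s)},\qquad P_2=\frac{1+\sqrt{r(1-s)}}{1-r\gamma},$$

$$P=\begin{cases}P_1,&\text{if }\gamma P_1\le1,\\ P_2,&\text{otherwise,}\end{cases}\qquad\quad\tau=\frac{P-1}{1+\mu}.$$

**Theorem 4.2 (The Best Constant under Incoherence)** *Suppose $(k_1-1)\mu<1$.*

*(a) If $i\in S$ and $|\beta_i|>\tau\|c\|_\infty$, then $i$ belongs to every optimal subset. More precisely, if a rival $\Omega$ omits $i$, then exchanging any $j\in\Omega\setminus S$ for $i$ strictly lowers its RSS.*

*(b) For all such $k$, $r$ and $\mu$, and every $T<\tau$, there is a regression problem with these parameters in which $c\ne0$, $|\beta_i|>T\|c\|_\infty$, and the unique optimal subset omits $i$.*

*(c) We have*

$$\tau\le\frac{1+(k_1-1)\mu}{1-(k_1-1)\mu}.$$

The last test keeps the conclusion of Ni and Huo, and it uses all the entries of $\beta$ and $c$. Put $a_j=|\beta_j|$ and $b_j=|c_j|/(1+\mu)$, and define

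$$F(A,B)=\sum_{j\in A}a_j^2-\sum_{j\in B}b_j^2-\gamma\Big(\sum_{j\in A}a_j+\sum_{j\in B}b_j\Big)^2.\tag{4.7}$$

Let $B_t$ consist of $t$ indices in $V\setminus S$ with the largest $b_j$. For $i\in S$, let

$$F_i=\min\big\{F(A,B_{|A|}):\ \{i\}\cup(S\setminus\Omega_2)\subset A\subset S,\ |A|\le r\big\},$$

where an empty minimum is $+\infty$.

**Theorem 4.3 (Exact Test for Rivals)** *Suppose $(k-1)\mu<1$, and let $i\in S$.*

*(a) If $F_i>0$, then every rival inside $\Omega_2$ contains $i$.*

*(b) If $F_i\le0$ and $(k_1-1)\mu<1$, there is a regression problem with the same $S,\Omega_2,\beta,c$ and $\mu$ in which a rival inside $\Omega_2$ omits $i$.*

*(c) Once $a$ and $b$ are sorted, $F_i$ can be computed in $O(k^2)$ operations.*

By (b), when $(k_1-1)\mu<1$, this test fixes every covariate for which the same conclusion can be drawn from these inputs. In particular, it contains rule (1.1).

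### 4.2 Proof of Theorem 4.1

The idea in part (a) is that some entering covariate has a small coefficient. By Lemma 2.2, this one coefficient bounds all the residual correlations at the optimum.

**Part (a).** Let $\Omega$ be a rival that omits $i$, with least squares fit $x$. Put $\delta=x-\beta$ and $t=|B|\ge1$. Then $\delta_i=-\beta_i$, and $\delta$ has at most $k_1$ nonzero entries. Since $f(\delta)\le0$,

$$\lambda\|\delta\|_2^2\le2\sum_{j\in B}c_j\delta_j.\tag{4.8}$$

It follows that

$$\lambda\beta_i^2\le\sum_{j\in B}(2c_j\delta_j-\lambda\delta_j^2)\le\|c\|_{(r)}^2/\lambda.$$

This proves the statement on rivals.

Inequality (4.8) also gives $\|\delta\|_2\le2\sqrt t\,\|c\|_\infty/\lambda$. Hence some $j\in B$ has $|x_j|=|\delta_j|\le2\|c\|_\infty/\lambda$, and

$$\|\delta\|_1\le\sqrt{2k}\,\|\delta\|_2\le3k\|c\|_\infty/\lambda.$$

Now let $\Omega$ be optimal. Its residual correlations are $d=c-G\delta$, and Lemma 2.2 gives $\|d\|_\infty\le4\|c\|_\infty/\lambda$. Therefore $\|G\delta\|_\infty\le5\|c\|_\infty/\lambda$.

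If $c=0$, then $\delta=0$. Otherwise both vectors $\pm\lambda\delta/(5\|c\|_\infty)$ are feasible in (4.4). In either case $|\beta_i|\le5\psi_i\|c\|_\infty/\lambda$. This proves (a).

**Part (b).** We need two lemmas. The first shows that (4.4) has a sparse feasible point with a comparable value. Its count of active constraints follows the usual sparsity bound for the lasso (Bickel et al., 2009).

**Lemma 4.4** *For $0<R<k/\Lambda$, there is a vector $u$ with at most $k$ nonzero entries such that $\|Gu\|_\infty\le1$ and $u_i\ge R\psi_i/k$.*

**Proof.** Maximize $u_i$ over the polytope $\{u:\|Gu\|_\infty\le1,\ \|u\|_1\le R\}$, and take a maximizer $u$ that is an extreme point. Scaling a solution of (4.4) by $R/k\le1$ shows that $u_i\ge R\psi_i/k$.

Let $J=\{l:|(Gu)_l|=1\}$. If $J$ contained a $k$-subset $J'$, with columns $\Phi_{J'}$, we would have

$$k=\|\Phi_{J'}^T\Phi u\|_2^2\le\Lambda\,u^TGu\le\Lambda\|u\|_1\|Gu\|_\infty\le\Lambda R<k.$$

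So $|J|\le k-1$.

Suppose that $u$ has more than $k$ nonzero entries. Then some $h\ne0$, supported on these entries, satisfies the $|J|+1$ equations

$$(Gh)_l=0\quad(l\in J),\qquad\sum_j\mathrm{sign}(u_j)h_j=0.$$

For small $\xi>0$, both $u+\xi h$ and $u-\xi h$ lie in the polytope. This contradicts the choice of $u$. $\square$

The second lemma supplies $k$ large coefficients outside $S$ whose correlations stay bounded. Its sign-change argument is in the spirit of Bang (1951).

**Lemma 4.5** *Let $G$ be nonsingular and $|V|\ge2k$. For every $k$-subset $S$, there are a $k$-subset $B\subset V\setminus S$ and a vector $z$ supported on $S\cup B$ such that*

$$|z_j|\ge1\ \text{ on }B,\qquad(Gz)_j=0\ \text{ on }S,\qquad\|Gz\|_\infty\le2.$$

**Proof.** Minimize $z^TGz$ over all $k$-subsets $B\subset V\setminus S$ and all $z$ supported on $S\cup B$ with $|z_j|\ge1$ on $B$. The feasible set is closed and $G$ is positive definite, so the minimum is attained and is positive.

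We have $(Gz)_j=0$ if $j\in S$, and also if $j\in B$ and $|z_j|>1$. Let $j\in B$ have $|z_j|=1$. Increasing $|z_j|$ is feasible, so $z_j(Gz)_j\ge0$. Reversing the sign of $z_j$ changes the objective by $4-4z_j(Gz)_j$, so $z_j(Gz)_j\le1$. Thus $|(Gz)_j|\le1$ on $B$.

At least one $j\in B$ has $|z_j|=1$, since otherwise $z^TGz=0$. For this $j$ and any $l\notin S\cup B$, both vectors $z-z_je_j\pm e_l$ are feasible. Comparing them with $z$ gives

$$|(Gz)_l-G_{lj}z_j|\le1-z_j(Gz)_j\le1.$$

Hence $|(Gz)_l|\le2$. $\square$

Take $u$ from Lemma 4.4, and let $S$ be a $k$-subset containing its support. Since $u_i>0$, we have $i\in S$. Take $B$ and $z$ from Lemma 4.5, replacing $z$ by $-z$ if necessary so that $z_i\ge0$. Fix $K>1/\lambda$, and put $w=u+Kz$. Define

- $\beta=w$ on $S$, and $\beta=0$ elsewhere;
- $x=-w$ on $B$, and $x=0$ elsewhere;
- $d=Gu$ on $S$, and $d=0$ elsewhere;
- $c=d-Gw$.

Then $c$ vanishes on $S$, $\|c\|_\infty\le1+2K$, and $\beta_i\ge R\psi_i/k$. Take the response given by Lemma 2.1. Since $w=\beta-x$, we have $\Phi^T(y-\Phi x)=c+Gw=d$.

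We show that $B$ is the unique optimal subset, by a certificate of the kind used in Carlsson et al. (2020). Let $x+h$ be supported on a $k$-subset $\Omega\ne B$. Then $h$ has at most $2k=k_1$ nonzero entries, so

$$\|y-\Phi(x+h)\|_2^2-\|y-\Phi x\|_2^2\ge\sum_j(\lambda h_j^2-2d_jh_j).$$

For $j\in B\setminus\Omega$, we have $d_j=0$ and $|h_j|\ge K$, so the term is at least $\lambda K^2$. For $j\in\Omega\setminus B$, we have $|d_j|\le1$, so the term is at least $-1/\lambda$. The other terms are nonnegative. The sum is thus at least $|B\setminus\Omega|(\lambda K^2-1/\lambda)>0$.

So $B$ is uniquely optimal, and it omits $i$. Also $c\ne0$, for otherwise $S$ would be optimal by (2.2). Finally, as $R\uparrow k/\Lambda$ and $K\downarrow1/\lambda$,

$$\frac{|\beta_i|}{\|c\|_\infty}\ge\frac{R\psi_i}{k(1+2K)}\longrightarrow\frac{\lambda\psi_i}{\Lambda(\lambda+2)}\ge\frac{\lambda\psi_i}{3\Lambda}.$$

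This completes the proof of Theorem 4.1.

### 4.3 Comparison with the Least Favorable Design

Theorems 4.2 and 4.3 rest on a comparison with the design in which all correlations equal $-\mu$. This design is a familiar extremal example for greedy methods (Herzet et al., 2016). Its quadratic form is submodular, a property exploited by Atamtürk and Gómez (2018). The use of an auxiliary submodular problem to fix variables appears in Kovtun (2003), for discrete labeling problems.

In this subsection we assume $(k-1)\mu<1$. We allow $b$ in (4.7) to be *any* vector that vanishes on $S$ and satisfies $b_j\ge|c_j|/(1+\mu)$. Put $\eta=\mu/(1+\mu)$, so that $k\eta<1$ and $\gamma=\eta/(1-k\eta)$. Define

$$g(w)=\|w\|_2^2-\eta(\mathbf 1^Tw)^2-2b^Tw,\qquad\mathcal L(\Omega)=\{w:\ w_j=a_j\text{ for all }j\notin\Omega\},$$

$$\theta(A,B)=\gamma\Big(\sum_{j\in A}a_j+\sum_{j\in B}b_j\Big).$$

**Lemma 4.6** *For every $k$-subset $\Omega\subset V$, the minimum of $g$ on $\mathcal L(\Omega)$ is $F(A,B)$. It is attained at the nonnegative vector with $w_j=b_j+\theta(A,B)$ for $j\in\Omega$.*

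**Proof.** Since $k\eta<1$, the function $g$ is strictly convex in the $k$ free entries. Stationarity means that $w_j=b_j+\theta$ on $\Omega$, where $\theta=\eta\mathbf 1^Tw$. Put $U=\sum_Aa_j+\sum_Bb_j$. Then $\mathbf 1^Tw=U+k\theta$, which gives $\theta=\gamma U$. The minimum is

$$\sum_Aa_j^2+k\theta^2-\sum_Bb_j^2-\theta(U+k\theta)=F(A,B).\qquad\square$$

The second part of the next lemma is the key step. It shows that $F$ bounds the *difference* between the fits of two neighboring subsets, although neither fit is known.

**Lemma 4.7** *Let $\Omega\subset V$ be a $k$-subset.*

*(i) $\mathrm{RSS}(\Omega)-\mathrm{RSS}(S)\ge(1+\mu)F(A,B)$.*

*(ii) Let $i\in A$ and $j\in B$. Put $A'=A\setminus\{i\}$, $B'=B\setminus\{j\}$ and $\Omega'=(\Omega\setminus\{j\})\cup\{i\}$. If $a_i\ge\theta(A',B')$, then*

$$\mathrm{RSS}(\Omega)-\mathrm{RSS}(\Omega')\ge(1+\mu)\big(F(A,B)-F(A',B')\big).$$

**Proof.** Let $\beta+\delta$ be the least squares fit on $\Omega$. Write $\delta_l=\sigma_lv_l$, with $\sigma_l=\pm1$ and $v_l\ge0$. Then $v\in\mathcal L(\Omega)$.

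Take any $u$ with $0\le u\le v$ entrywise, and put $\delta'_l=\sigma_lu_l$. By (2.2),

$$f(\delta)-f(\delta')=\sum_l(v_l^2-u_l^2)+\sum_{l\ne p}G_{lp}\sigma_l\sigma_p(v_lv_p-u_lu_p)-2\sum_lc_l\sigma_l(v_l-u_l).$$

All the differences in parentheses are nonnegative. Moreover, $G_{lp}\sigma_l\sigma_p\ge-\mu$ and $c_l\sigma_l\le(1+\mu)b_l$. Hence

$$f(\delta)-f(\delta')\ge(1+\mu)\big(g(v)-g(u)\big).\tag{4.9}$$

Taking $u=0$ and applying Lemma 4.6 proves (i).

For (ii), let $w\ge0$ minimize $g$ on $\mathcal L(\Omega')$. Let $u$ and $\bar u$ be the entrywise minimum and maximum of $v$ and $w$. Outside $\Omega\cup\Omega'$, both $v$ and $w$ equal $a$. At the two exchanged indices,

$$w_j=0=a_j,\qquad w_i=\theta(A',B')\le a_i=v_i.$$

It follows that $\beta+\delta'$ is supported on $\Omega'$, and that $\bar u\in\mathcal L(\Omega)$.

The separable terms of $g$ contribute equally to $g(u)+g(\bar u)$ and to $g(v)+g(w)$. The numbers $\mathbf 1^Tv$ and $\mathbf 1^Tw$ lie between $\mathbf 1^Tu$ and $\mathbf 1^T\bar u$, and the two pairs have the same sum. By convexity of the square, $g(u)+g(\bar u)\le g(v)+g(w)$. With (4.9) and Lemma 4.6, this gives

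$$\frac{\mathrm{RSS}(\Omega)-\mathrm{RSS}(\Omega')}{1+\mu}\ge g(v)-g(u)\ge g(\bar u)-g(w)\ge F(A,B)-F(A',B').\qquad\square$$

### 4.4 Proof of Theorem 4.2

For $\pi\in\mathbb R^r$, define

$$Q(\pi)=\|\pi\|_2^2-2\,\mathbf 1^T\pi-\gamma(\mathbf 1^T\pi)^2.$$

If $b_j=1$ outside $S$, then $F(A,B)=Q(\pi)$, where $\pi$ lists the numbers $a_l+1$, $l\in A$, padded with zeros.

Let $\pi'$ be $\pi$ with its first entry set to zero, and let $W=\mathbf 1^T\pi'$. Then

$$Q(\pi)-Q(\pi')=\pi_1\big((1-\gamma)\pi_1-2-2\gamma W\big).\tag{4.10}$$

**Lemma 4.8** *Suppose $r\gamma<1$.*

*(i) The maximum of $\pi_1$ subject to $Q(\pi)\le0$ is $P_2$.*

*(ii) If $Q(\pi)\le0$ and $\pi_1>P$, then $(1-\gamma)\pi_1>2+2\gamma W$.*

*(iii) There is a vector $\pi^*$ with all entries at least 2, $\pi_1^*=P$ and $Q(\pi^*)=0$, such that $Q\ge0$ at every vector obtained by setting some entries of $\pi^*$ to zero.*

**Proof.** (i) The matrix $D=I-\gamma\mathbf 1\mathbf 1^T$ is positive definite. With $\pi^0=\mathbf 1/(1-r\gamma)$, the set $\{Q\le0\}$ is the ellipsoid

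$$(\pi-\pi^0)^TD(\pi-\pi^0)\le\frac r{1-r\gamma}.$$

Since $(D^{-1})_{11}=(1-s)/(1-r\gamma)$, the maximum of $\pi_1$ on it is $P_2$.

(ii) If $P=P_2$, the hypothesis cannot hold, by (i). This covers $r=1$, where $P_1=P_2$. So assume $r\ge2$ and $\gamma P_1\le1$. Put $W_0=2(r-1)/(1-s)$, and note that

$$(1-\gamma)P_1=2+2\gamma W_0,\qquad\frac1{r-1}-\gamma=\frac2{W_0}.$$

Write $\pi_1=P_1+\xi$ with $\xi>0$, and $W=W_0+h$. If the assertion fails, then $(1-\gamma)\xi\le2\gamma h$, so $h>0$. By the Cauchy–Schwarz inequality,

$$Q(\pi')\ge\Big(\frac1{r-1}-\gamma\Big)W^2-2W=2h+\Big(\frac1{r-1}-\gamma\Big)h^2.$$

The right side of (4.10) equals $(P_1+\xi)((1-\gamma)\xi-2\gamma h)$. Adding it, we obtain

$$Q(\pi)\ge2(1-\gamma P_1)h+(1-\gamma)P_1\xi+\Big[\xi^2+\frac{h^2}{r-1}-\gamma(\xi+h)^2\Big].$$

The bracket is at least $(1/r-\gamma)(\xi+h)^2\ge0$. So $Q(\pi)>0$, which is a contradiction.

(iii) Let $q\ge2/(1-s)$ and $0\le t\le r-1$. Consider a vector with first entry 0, with $t$ entries equal to $q$, and with all other entries 0. It has

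$$Q=tq\big(q(1-t\gamma)-2\big)\ge0.\tag{4.11}$$

First take $q=2/(1-s)$, so that $W_0=(r-1)q$. By (4.10), raising the first entry to $P_1$ adds $2\gamma P_1(W_0-tq)\ge0$ to $Q$. Both this amount and (4.11) vanish at $t=r-1$. So $\pi^*=(P_1,q,\dots,q)$ works when $P=P_1$. This vector lies in the ellipsoid whatever the value of $\gamma P_1$, so $P_1\le P_2$ always.

If $\gamma P_1>1$, let $\pi^*$ be the maximizer in (i). There $Q=0$, and $\partial Q/\partial\pi_l=0$ for $l\ge2$. So the entries after the first all equal

$$q=\frac{1+\gamma P_2}{1-s}\ge\frac2{1-s}.$$

Now set some entries of $\pi^*$ to zero. If the first is among them, (4.11) applies. If it is not, the vector has first entry $P_2$. It is then not in the interior of the ellipsoid, so again $Q\ge0$. $\square$

**Part (a).** Multiplying $y$ by a positive constant, we may assume that $\|c\|_\infty\le1+\mu$ and $a_i>P-1$. Take $b_j=1$ outside $S$.

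Let $\Omega$ be a rival that omits $i$, and let $j\in B$. Form $\pi$ from $A$ as above, with $\pi_1=a_i+1>P$. Lemma 4.7(i) gives $Q(\pi)\le0$, so Lemma 4.8(ii) gives $(1-\gamma)\pi_1>2+2\gamma W$. In particular, $a_i>\gamma W=\theta(A',B')$. By Lemma 4.7(ii) and (4.10),

$$\mathrm{RSS}(\Omega)-\mathrm{RSS}(\Omega')\ge(1+\mu)\big(Q(\pi)-Q(\pi')\big)>0.$$

**Part (b).** Let $|V|=k+r$ and $G=(1+\mu)I-\mu\mathbf 1\mathbf 1^T$, which is positive definite. In Lemma 2.1, take $c_j=1+\mu$ outside $S$ and $\beta=-a$, with $a\ge0$ chosen below. Then $b_j=1$ outside $S$ and $f=(1+\mu)g$. Also, $\beta+\delta$ is supported on $\Omega$ exactly when $\delta\in\mathcal L(\Omega)$. By Lemma 4.6, for every $k$-subset $\Omega$,

$$\mathrm{RSS}(\Omega)-\mathrm{RSS}(S)=(1+\mu)F(A,B).$$

Choose an $r$-subset $A^*\subset S$ that contains $i$, and a number $\vartheta\in(1/2,1)$. Let the numbers $a_l+1$, $l\in A^*$, be the entries of $\vartheta\pi^*$, with $a_i+1=\vartheta P$. For $l\in S\setminus A^*$, put $a_l=P_2$.

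If $A\not\subset A^*$, then $F(A,B)>0$, by Lemma 4.8(i) and the symmetry of $Q$. If $A\subset A^*$, let $\pi$ keep the entries of $\pi^*$ that correspond to $A$, and be zero elsewhere. Then

$$F(A,B)=Q(\vartheta\pi)=\vartheta^2Q(\pi)-2\vartheta(1-\vartheta)\mathbf 1^T\pi.$$

By Lemma 4.8(iii), this is uniquely minimized at $A=A^*$, where it is negative. Hence $V\setminus A^*$ is the unique optimal subset, and it omits $i$. Finally, $|\beta_i|/\|c\|_\infty=(\vartheta P-1)/(1+\mu)$, which tends to $\tau$ as $\vartheta\uparrow1$.

**Part (c).** We claim that $P\le2(1+s)/(1-r\gamma)$. If $\gamma P_1\le1$, this follows from $(1-\gamma)(1-s)\ge1-r\gamma$. If $\gamma P_1>1$, then $1-s<\gamma(3+s)$. Multiplying by $r-1$ and adding $1-s$ gives $r(1-s)\le(1+s)^2$. So $P_2\le(2+s)/(1-r\gamma)$, which proves the claim. Therefore

$$\tau\le P-1\le\frac{1+(3r-2)\gamma}{1-r\gamma}=\frac{1+(3r-k-1)\mu}{1-(k_1-1)\mu}.$$

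Since $r\le k$, we have $3r-k\le k_1$. This completes the proof of Theorem 4.2.

### 4.5 Proof of Theorem 4.3

Here $b_j=|c_j|/(1+\mu)$.

**Part (a).** If a $k$-subset $\Omega\subset\Omega_2$ omits $i$, then its set $A$ is admissible in the definition of $F_i$. Also $F(A,B)\ge F(A,B_{|A|})$. Now apply Lemma 4.7(i).

**Part (b).** Let $A$ attain $F_i$. Put $B=B_{|A|}$ and $\Omega=(S\setminus A)\cup B\subset\Omega_2$. Choose signs $\sigma_j=\pm1$ with $\sigma_ja_j=-\beta_j$ on $S$ and $\sigma_jc_j=|c_j|$ on $B$.

Let $G$ have unit diagonal, entries $G_{jl}=-\mu\sigma_j\sigma_l$ for distinct $j,l\in S\cup B$, and zeros elsewhere. Its largest absolute correlation is $\mu$. It is positive definite, because $|S\cup B|\le k_1$. Lemma 2.1 gives a problem with this $G$ and the prescribed $\beta$ and $c$.

Let $w$ be the minimizer in Lemma 4.6. Put $\delta_j=\sigma_jw_j$ on $S\cup B$, and $\delta_j=0$ elsewhere. Then $\beta+\delta$ is supported on $\Omega$, and

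$$f(\delta)=(1+\mu)g(w)=(1+\mu)F_i\le0.$$

So $\Omega$ is a rival that omits $i$.

**Part (c).** Fix the size $t$. Let $A$ minimize $F(\cdot,B_t)$ among the admissible sets of this size, and put $\theta=\theta(A,B_t)$. For another admissible set $\tilde A$ of size $t$, bound the concave term of (4.7) by its tangent at $A$. This gives

$$F(\tilde A,B_t)-F(A,B_t)\le\sum_{j\in\tilde A}(a_j-\theta)^2-\sum_{j\in A}(a_j-\theta)^2.$$

So a minimizer is obtained by adding to $\{i\}\cup(S\setminus\Omega_2)$ those remaining indices of $S$ whose $a_j$ are nearest to $\theta$. They can be taken to be consecutive in the sorted list of the remaining indices. There are at most $k$ such blocks for each of the at most $k$ sizes. With cumulative sums, each block costs $O(1)$ operations. This completes the proof of Theorem 4.3.

## 5 Algorithm

The new tests can be used in the pair tree scan of Ni and Huo (2006). At a node, the following steps are carried out for each size $k$ that has an incumbent.

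1. Read $\beta$ and $c$ from the stored incumbent.
2. Let $\Theta(k)$ be the set of $i\in S$ that pass at least one applicable test among Theorems 4.1(a), 4.2(a) and 4.3(a).
3. Discard the $k$-subsets below the node that do not contain $\Theta(k)$.

No solution of (FW) is discarded, because a solution inside $\Omega_2$ is optimal in $V$.

The test in Theorem 4.2 needs no more work than (1.1). In Theorem 4.1(a), any upper bound from (4.5) may replace $\psi_i$, so the linear program need not be solved. One may also take $V=\{1,\dots,m\}$. Then $\psi_i$ is computed once for each $k$, and a fixed covariate stays fixed for that size throughout the tree.

## 6 Examples

### 6.1 Weakly Correlated Covariates

Let $r=k$ and $(2k-1)\mu=1/2$. Suppose that $c$ has $k$ nonzero entries, all of absolute value 1. Table 1 evaluates three thresholds for $|\beta_i|$. The middle one is valid for rivals, by Lemmas 4.7(i) and 4.8(i).

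| $k$ | Rule (1.1) | Rivals: $(P_2-1)/(1+\mu)$ | Optimal subsets: $\tau$ |
|---|---|---|---|
| 2 | 4.83 | 2.38 | 2.36 |
| 10 | 8.32 | 4.42 | 2.86 |
| 100 | 22.00 | 12.76 | 2.99 |
| 1000 | 65.25 | 39.23 | 3.00 |

Table 1: Thresholds computed from the formulas, rounded to two decimals.

### 6.2 Strongly Correlated Covariates

Let $V=\{1,\dots,m\}$ and $G_{jl}=\rho^{|j-l|}$, with $0<\rho<1$. Rule (1.1) does not apply once $(k_1-1)\rho\ge1$. The matrix $G^{-1}$ is tridiagonal, with absolute row sums at most $C=(1+\rho)/(1-\rho)$. So $\psi_i\le C$, and we may take $\lambda=1/C$. For every $k$, Theorem 4.1 fixes each covariate with

$$|\beta_i|>5C^2\|c\|_\infty.$$

Here $\Lambda\le C$. So when $m\ge2k$, Proposition 3.1 shows that a bounding test needs a multiple of at least $\sqrt{k/C}$.

Bounded values of $\psi_i$ persist under perturbation. If $G$ differs entrywise by at most $1/k$ from a nonsingular matrix $\Sigma$, then (4.5) with $v=\Sigma^{-1}e_i$ gives $\psi_i\le2\|\Sigma^{-1}e_i\|_1$.

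### 6.3 Effect of the Design

Good conditioning alone does not remove the factor $\sqrt k$. Let $|V|\ge2k$. Let covariate $i$ have correlation $-1/(2\sqrt k)$ with $k$ other covariates, and let all other correlations vanish. The eigenvalues of $G$ lie in $[1/2,3/2]$.

Take $\delta_i=\sqrt k/4$, $\delta_j=1/2$ on those $k$ covariates, and $\delta_j=0$ elsewhere. This vector is feasible in (4.4), so $\psi_i\ge\sqrt k/4$. By Theorem 4.1(b), no multiple of $\|c\|_\infty$ below $\sqrt k/36$ is valid for this covariate. Thus $\psi_i$ carries information that the eigenvalues do not.

## 7 Discussion

The converse statements concern guarantees. Theorem 4.1(b) fixes the design and takes the worst response and incumbent. Theorems 4.2(b) and 4.3(b) also take the worst design with the given $\mu$. On a particular data set, a convex relaxation may fix covariates that our tests miss, and the two kinds of test can be used together. We have not measured running times or node counts.

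Two questions remain. The two sides of Theorem 4.1 differ by the factor $15\Lambda/\lambda^2$, which is large for ill-conditioned designs, and we do not know the best dependence on the eigenvalues. Also, the test in Theorem 4.3 is valid for $(k-1)\mu<1$, while we have proved it exact only for $(k_1-1)\mu<1$.

## 8 Conclusion

We have determined how large a coefficient of the incumbent must be, relative to the largest residual correlation, for its covariate to belong to every best subset. For each full-rank design with at least $2k$ covariates, the answer is the value of the linear program (4.4), up to eigenvalue factors. Over all designs with a given $\mu$ and $(k_1-1)\mu<1$, the answer is exactly $\tau$. When $(2k-1)\mu\le1/2$, the threshold is at most $3\|c\|_\infty$ for every $k$. No polynomial time bounding test has such a guarantee, even for an optimal incumbent, unless P = NP.
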